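# Sigmoid Recurrent Neural Networks Cannot Count on an Open Set of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent neural network (RNN) that tolerates noise in its activations can recognize only a regular language. Learning calls for a weaker tolerance, to errors in the weights that stay fixed while a string is read. We show that this weaker requirement already prevents counting, for sigmoid RNNs of any size, with exact arithmetic and no output margin. No first- or second-order RNN recognizes balanced parentheses or majority on an open set of weights, and no second-order RNN does so for $a^nb^n$. Almost every second-order RNN closes parentheses correctly at only $O(n^{1/2+\epsilon})$ of the first $n$ depths. For an arbitrary language, we show that if one partition of the state space represents it throughout an open set of weights, then the language is regular.

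## 1 General Discussion

Casey (1995) [3] studied RNNs that keep working when their state is displaced slightly at every step. Such networks recognize only regular languages (Casey (1996) [4], Maass and Orponen (1998) [9]). One of his reasons for assuming noise concerned learning. Training can be expected to find only solutions that survive small changes in the weights. A solution built from unstable sets should not survive them, because the sets belonging to different input letters must line up exactly.

There is a gap between this reason and the assumption. An error in the weights is the same at every step, so a network might record the error and cancel it later. The arguments that apply to noise do not exclude this.

The question is sharpest for counting. Wiles and Elman (1995) [18] and Rodriguez *et al.* (1999) [13] trained small RNNs that process $a^nb^n$ by contracting on $a$ and expanding at a matching rate on $b$. Bodén *et al.* (1999) [1] studied the instability of these solutions during training. Siegelmann and Sontag (1994) [15] showed that, for their networks, $O(T)$ bits of precision suffice for $T$ steps.

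The negative results on counting that do not use noise restrict the model in other ways. Weiss *et al.* (2018) [17] consider finite precision, Merrill (2019) [10] considers saturated networks, and El-Naggar *et al.* (2023) [5] derive exact conditions on the weights of one linear cell. To our knowledge, no earlier result excludes a large sigmoid network that corrects for its own weights and counts at all lengths.

We exclude such networks, whatever their mechanism. There are four main results.

1. If the states of a RNN represent a language in a way that survives small fixed changes in the weights, then the language is regular (Theorem 3.1).
2. Every second-order solution of $a^nb^n$ is destroyed by arbitrarily small fixed changes in the weights (Theorem 3.2).
3. The same holds for balanced parentheses and majority in networks of either order, even if only biases change. With $N$ units, some change of size $\delta$ causes an error at depth $O(\delta^{-3N})$ (Theorem 3.3).
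4. On these last two tasks, almost every second-order network fails at almost every depth (Theorem 3.4).

The difficulty is that the state reached after a long string can depend on the weights in a very complicated way. We therefore treat this dependence as an arbitrary continuous function, and show that no such function can compensate for the next few steps. The first three results are then topological. The fourth reduces to a variable-coefficient form of the circular maximal theorem of Bourgain (1986) [2].

More precisely, on reading the letter $a$ our networks update their state by

$$x(t+1)=\sigma\big(W_a\,x(t)+\beta_a\big),\qquad \sigma(u)=\frac1{1+e^{-u}},$$

where $\sigma$ acts on each coordinate. An affine change of variables gives the same results for tanh.

## 2 Definitions

Let $\Sigma$ be a finite alphabet and let $\mathcal I=[0,1]$.

**Definition 2.1** *An $N$-unit second-order RNN has a matrix $W_a\in\mathbb R^{N\times N}$ and a bias $\beta_a\in\mathbb R^N$ for each $a\in\Sigma$. Their entries are its weights. A first-order RNN has one matrix, shared by all letters, and a bias for each letter.*

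These are the usual architectures with one input line per letter. We also fix an initial state in $\mathcal I^N$ and a Borel set $A\subseteq\mathcal I^N$, the accept region.

**Definition 2.2** *A RNN recognizes $L$ if the strings that take its initial state into $A$ are exactly those in $L$. For a given order, size, initial state and accept region, the weights that recognize $L$ form the solution set of $L$.*

We require no gap between acceptance and rejection. If one requires disjoint closed accept and reject regions, as in [3], then the solution set is closed. In that case "has empty interior" below can be read as "is nowhere dense."

Throughout, the unperturbed weights have absolute value at most $B\ge1$, and $0<\delta\le1$. We put $Z=(N+1)B$. The letter $C$ denotes constants that depend only on $N$ and $B$ unless we say otherwise.

**Definition 2.3** *Let $\mathcal U$ be the closed Euclidean ball of radius $\delta$ about the origin in $\mathbb R^{N\times(N+1)}$. For $\Delta\in\mathcal U$ and a string $p$, let $x_p(\Delta)$ be the state reached on $p$ when $\Delta$ is added to each of the matrices $(W_a\ \beta_a)$.*

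This perturbation preserves the order of the network. The *residual* of $p$ is the set $\{v:pv\in L\}$. A language is regular exactly when it has finitely many residuals, which are then the states of its minimal deterministic finite automaton (DFA).

**Definition 2.4** *A RNN represents $L$ with tolerance $\delta$ if $p$ and $p'$ have the same residual whenever $x_p(\Delta)=x_{p'}(\Delta')$ for some $\Delta,\Delta'\in\mathcal U$.*

Equivalently, there are disjoint sets $Q_i$, one for each residual, that contain the appropriate states for every $\Delta\in\mathcal U$. This holds if the network answers correctly whenever a prefix is read with perturbed weights and the remainder with the original weights. In particular, it holds for small $\delta$ if the network is robust to noise in the sense of [3].

To study weights that stay fixed for the entire string, we use the following notion.

**Definition 2.5** *A test for $L$ consists of a middle string $c$ and a finite or infinite list of items. Item $k$ is a prefix $p_k$ together with a set $S_k$ of suffixes. For $j\ne k$ there must be some $v\in S_j\cap S_k$ such that exactly one of $p_jcv$ and $p_kcv$ is in $L$. A RNN passes item $k$ if it classifies $p_kcv$ correctly for all $v\in S_k$.*

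**Definition 2.6** *A crossing test has $c=ba$ for distinct letters $a,b$, with no $b$ in any prefix and no $a$ in any suffix. A marker test has $c=a$, with no $a$ in any prefix or suffix.*

The main example is the *depth test*,

$$p_k=a^k,\qquad c=ba,\qquad S_k=\{b^m:0\le m\le k\},\qquad k\ge1.$$

It is a crossing test for balanced parentheses, where $a$ opens and $b$ closes. It is also one for majority (more $a$'s than $b$'s) and for equality of the two counts. In each case $b^j$ separates item $j$ from all later items.

## 3 Results

Noise spreads the state over a ball at every step. A fixed error need not do this at any given step, since the preceding state may vary with the error so as to cancel it. Our first lemma shows that the cancellation cannot be kept up for $N+1$ consecutive steps.

**Lemma 3.1 (The Grid Lemma)** *There is a set $F\subset\mathbb R^N$ of at most $(C/\delta)^{N2^{N+1}}$ points with the following property. Let $p_0,\dots,p_N$ be nonempty strings, each after the first obtained by appending one letter to its predecessor. Then $x_{p_j}(\Delta)\in F$ for some $j$ and some $\Delta\in\mathcal U$.*

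The set $F$ does not depend on the strings, however long they are. This lemma and the other two in this section are proved in the appendix.

**Theorem 3.1** *If a first- or second-order RNN represents $L$ with tolerance $\delta$, then $L$ is regular. Its minimal DFA has at most $(|F|+1)(|\Sigma|+1)^N$ states.*

**Proof:** Call $p$ special if $x_p(\Delta)\in F$ for some $\Delta\in\mathcal U$. By Definition 2.4, the special strings have at most $|F|$ residuals. Apply the grid lemma to the $N+1$ longest prefixes of any string of length greater than $N$. It follows that every string has the form $pv$, where $p$ is special or empty and $|v|\le N$. The residual of $pv$ is determined by $v$ and the residual of $p$, and there are at most $(|\Sigma|+1)^N$ choices of $v$. ■

The theorem compares states produced by different weights. For $a^nb^n$ the task itself forces this comparison, because the weights that write the count are not used to read it.

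**Theorem 3.2** *Suppose $L$ contains every $a^mb^m$ with $m\ge1$ and no $a^nb^m$ with $1\le m<n$. For every second-order RNN there is a fixed change of $(W_a\ \beta_a)$, of norm at most $\delta$, after which it misclassifies some $a^nb^m$ with*

$$1\le m\le n\le (C/\delta)^{N2^{N+1}}.$$

*In particular, every second-order solution set of $L$ has empty interior.*

**Proof:** Divide the strings $a^n$ with $1\le n\le(N+1)(|F|+1)$ into $|F|+1$ blocks of $N+1$ consecutive strings. By the grid lemma, two blocks reach the same point of $F$. Thus $x_{a^m}(\Delta)=x_{a^n}(\Delta')$ for some $m<n$ and some $\Delta,\Delta'\in\mathcal U$.

Form two networks by adding $\Delta$, respectively $\Delta'$, to $(W_a\ \beta_a)$ alone. They have the same weights for $b$. Hence the first reaches the same state on $a^mb^m$ as the second does on $a^nb^m$, and one of them gives the wrong answer. ■

This proof does not apply to first-order networks, whose matrix cannot be changed for one letter alone. For a crossing test we can work with the biases.

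**Lemma 3.2 (The Staircase Lemma)** *Let $0<\rho\le1$ and $\eta=\sigma'(Z+1)\rho\delta^2/4$. For every continuous $z:[-\rho,\rho]^N\to[-Z,Z]^N$ there are $s\in[-\rho,\rho]^N$ and $g\in\{-\delta,0,\delta\}^N$ such that*

$$s+\sigma(z(s)+g)\in\eta\mathbb Z^N.$$

**Theorem 3.3** *Suppose a first- or second-order RNN passes the first $n$ items of a crossing test after every change of at most $\delta$ in each entry of $\beta_a$ and $\beta_b$. Then $n\le(C/\delta)^{3N}$. In particular, every solution set of a language with an infinite crossing test has empty interior.*

**Proof:** Put $\rho=\delta/(NB)$. For $s$ and $g$ in the ranges of Lemma 3.2, replace $\beta_a$ by $\beta_a+W_as$ and $\beta_b$ by $\beta_b+g$. These changes are permitted.

The prefix $p_k$ contains no $b$, so the state $x_k(s)$ reached on it does not depend on $g$. Set $z_k(s)=W_bx_k(s)+\beta_b\in[-Z,Z]^N$. The state reached on $p_kba$ is

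$$\sigma(W_ay+\beta_a),\qquad\text{where } y=s+\sigma(z_k(s)+g).$$

For each $k$, use the staircase lemma to choose $s$ and $g$ with $y\in\eta\mathbb Z^N$. Since $y\in[-1,2]^N$, the pair $(g,y)$ has at most $3^N(3/\eta+1)^N\le(C/\delta)^{3N}$ possible values.

If two items gave the same pair, their two networks would reach the same state and would differ only in the bias of $a$. They would then agree on every suffix without an $a$, including one that separates the items. Hence the $n$ pairs are distinct. ■

A set with empty interior can still have positive volume, and so might still be found by a random search. For second-order networks we can rule this out as well.

**Lemma 3.3 (The Maximal Lemma)** *For $q>2$ and every open $Y\subseteq\mathbb R^N\times\mathbb R^N$,*

$$\int_{[-B,B]^{N^2+N}}\ \sup_{z\in[-Z,Z]^N}\ \int_{[-B,B]^N}\mathbf 1_Y\big(\gamma,\ W\sigma(z+\gamma)+\beta\big)\,d\gamma\ dW\,d\beta\ \le\ C\,\mathrm{vol}(Y)^{1/q},$$

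*where $C$ depends only on $N$, $B$ and $q$.*

**Theorem 3.4** *Fix an infinite crossing test. Let $E_k$ be the set of second-order weights, bounded by $B$, that pass item $k$. Then*

$$\sum_k\mathrm{vol}(E_k)^q<\infty\qquad\text{for every }q>2.$$

*For every $\epsilon>0$, almost every second-order RNN passes only $O(n^{1/2+\epsilon})$ of the first $n$ items. In particular, the solution set has measure zero.*

**Proof:** Here constants may also depend on $q$ and $|\Sigma|$. Fix all weights except $W=W_a$, $\beta=\beta_a$ and $\gamma=\beta_b$.

Let $Y_k$ consist of the pairs $(\gamma,u)\in[-B,B]^N\times[-Z,Z]^N$ for which the network, started at $\sigma(u)$, gives the answers that item $k$ requires on all suffixes in $S_k$. These suffixes contain no $a$, so $Y_k$ does not depend on $W$ or $\beta$. The sets $Y_k$ are Borel, and they are disjoint by Definition 2.5. Hence $\sum_k\mathrm{vol}(Y_k)\le C$.

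The state $x_k$ reached on $p_k$ does not depend on $\gamma$. Put $z_k=W_bx_k$, a function of $W$ and $\beta$. The network passes item $k$ exactly when

$$\big(\gamma,\ W\sigma(z_k+\gamma)+\beta\big)\in Y_k.$$

Apply the maximal lemma to open sets containing $Y_k$. By outer regularity, the corresponding slice of $E_k$ has volume at most $C\,\mathrm{vol}(Y_k)^{1/q}$. The $q$-th powers of the slice volumes therefore sum to at most $C$. Integrating over the other weights and using Hölder's inequality proves the first claim.

Hölder's inequality also gives $\sum_{k\le n}\mathrm{vol}(E_k)\le Cn^{1-1/q}$. Choose $q>2$ so that $\alpha=\epsilon+1/q-1/2$ is positive. The weights that pass more than $n^{1/2+\epsilon}$ of the first $n$ items then have volume at most $Cn^{-\alpha}$. Apply the Borel–Cantelli lemma along $n=2^j$, and let $B$ run through the positive integers. ■

## 4 Examples

The first two examples show that the tasks in our theorems can be performed with exact weights. In the coordinate $y=2x-1$, the unit $x\mapsto\sigma(4\lambda x-2\lambda)$ becomes $y\mapsto\tanh(\lambda y)$. We use the estimate $1-u^2/3\le\tanh(u)/u\le1$.

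### 4.1 Example 1

Start one unit at $y=1/10$, and let $\lambda=1/2$ for $a$ and $\lambda=2$ for $b$. This is a version of the mechanism found in [13, 18]. On $a^nb^m$ with $m\le n$, the squares of the arguments of tanh sum to at most $1/60$. The final value is therefore within one percent of $2^{m-n}/10$, and the condition $y>0.07$ separates $m=n$ from $m<n$ at all lengths.

This solution relies on the two maps having a common fixed point and reciprocal slopes there. Theorem 3.2 shows that no number of additional units removes the need for exact tuning.

### 4.2 Example 2

Start two units at $y=y'=1/10$. Give them slopes $(1/2,1/4)$ for $a$ and $(1/4,1/2)$ for $b$. After any string, $y/y'$ is within one percent of $2^{\#a-\#b}$. The accept region $y>3y'/2$ thus recognizes majority on all strings.

By Theorem 3.4, a randomly chosen nearby network almost surely passes the depth test only on a set of depths of density zero. The same is true near any other second-order solution.

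### 4.3 Example 3

Regular languages need no exact tuning. We recall a standard construction, based on Minsky (1967) [11]; see also Omlin and Giles (1996) [12].

Use one unit for each transition of a DFA, and a start unit. The target of a unit is the state that its transition enters, or the initial state in the case of the start unit. The unit for the transition from $r$ on $a$ receives weight $H$ from every unit with target $r$. Its bias is $-H/2$ for the letter $a$ and $-3H/2$ for other letters. The start unit has bias $-H$, and initially it is the only active unit.

Suppose each activation is within $1/(4N)$ of its intended value of 0 or 1. Then each unit's next input has the intended sign and absolute value at least $H/4$. Changing every weight by at most 1 changes that input by at most $N+1$. For large $H$ the supposition is therefore preserved. The network represents the language with tolerance 1, and it is an interior point of both the first- and the second-order solution sets.

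Together with Theorem 3.1, this shows that a language has a representation with positive tolerance if and only if it is regular.

## 5 Finite State Behavior Without Noise

We now show that, for three broad classes of languages, tolerance of fixed weight errors draws the same boundary as tolerance of noise. We first deal with marker tests. The bias of a letter that occurs once acts like a single noise event, so the volume argument of [4, 9] applies.

**Lemma 5.1** *For a marker test and networks of either order, the sets $E_k$ of weights bounded by $B$ that pass item $k$ satisfy $\sum_k\mathrm{vol}(E_k)<\infty$.*

**Proof:** Fix all weights except $\beta_a$. Let $Y_k\subseteq[-Z,Z]^N$ consist of the $u$ for which the network, started at $\sigma(u)$, gives the required answers on $S_k$. These sets are disjoint. Neither they nor the states reached on the prefixes depend on $\beta_a$. The slice of $E_k$ is thus contained in a translate of $Y_k$. Sum over $k$ and integrate over the other weights. ■

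A language is *commutative* if membership depends only on how often each letter occurs. A letter is *neutral* if inserting or deleting it never affects membership. The *word problem* of a finitely generated group is the set of strings, over the generators and their formal inverses, that represent the identity.

**Theorem 5.1** *Let $L$ be a commutative context-free language, the word problem of a finitely generated group, or a language with a neutral letter. The following are equivalent:*

1. *$L$ is regular.*
2. *Some first-order solution set of $L$ has nonempty interior.*
3. *Some second-order solution set of $L$ has positive volume.*

**Proof:** Example 3 shows that (1) implies (2) and (3). By Theorems 3.3 and 3.4 and Lemma 5.1, each of (2) and (3) implies that $L$ has no infinite crossing or marker test. We show that $L$ is then regular.

If $a$ is neutral, every residual belongs to a string without $a$, and distinct residuals are separated by suffixes without $a$. Infinitely many residuals would give an infinite marker test.

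Next let $L$ be the word problem of an infinite group, and let $a$ be a generator with formal inverse $b$. If $a$ has infinite order, the depth test is an infinite crossing test. Otherwise $a$ equals a nonnegative power of $b$, so every element is represented by a string without $a$. Such representatives of distinct elements give an infinite marker test. The group must therefore be finite, and $L$ is regular.

Finally let $L$ be commutative and context-free. For a letter $a$, write $m\sim_an$ if $a^mv\in L\Leftrightarrow a^nv\in L$ for every $v$ without $a$. For $m\ge1$ and $b\ne a$, the string $a^mbv$ is a permutation of $a^{m-1}bav$. Since there is no infinite crossing test, suffixes beginning with $b$ distinguish only finitely many classes of $m$. There are finitely many letters $b$, and the empty suffix distinguishes at most two classes. So $\sim_a$ has finite index.

Each class is then a finite Boolean combination of sets $\{m:a^mv\in L\}$. These sets are eventually periodic, because context-free languages over one letter are regular. Changing one letter count at a time shows that membership in $L$ depends only on the classes of the counts. Hence $L$ is regular. ■

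## 6 Conclusions

The fragility of counting solutions is not peculiar to the small networks that training has found. In the settings treated here it holds at every size and for every mechanism, even with exact arithmetic. This gives a rigorous form, for these tasks, of Casey's expectation that solutions which tolerate changes in the weights are finite state.

We have not proved that every language recognized on an open set of fixed weights is regular. Theorem 3.1 covers all languages, but it assumes that the meaning of a state does not move with the weights. The other theorems obtain what they need of this from suffixes that omit a letter. We do not treat gated or unbounded units.

Three specific cases also remain open: $a^nb^n$ for first-order networks, the volume of its second-order solution set, and the volume of first-order solution sets for the depth test. The last would need a new idea. With only a bias to vary, the curves in the maximal lemma form a one-parameter family, and such families can be packed into sets of measure zero (compare Sawyer (1987) [14]).

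## 7 Appendix

**Proof of Lemma 3.1 (The Grid Lemma):** Suppose the states avoid the centers of a fine grid. We will push them onto its walls, as in the deformation theorem of Federer and Fleming (1960) [6], and adjust $\Delta$ to keep the network equations true. A dimension count will show that this moves all of $\mathcal U$, by a small amount, into a set of lower dimension.

*Setup.* Put $d=N(N+1)$. Call a set *thin* if its Hausdorff dimension is at most $d-1$. Countable unions and locally Lipschitz images of thin sets are thin.

Let $\kappa=\delta/C_1$, where $C_1$ is sufficiently large in terms of $N$ and $B$. Define

$$\tau_0=1,\qquad \tau_{k+1}=\kappa\tau_k^2,\qquad \eta=\tau_{N+1}=\kappa^{2^{N+1}-1}.$$

Divide $\mathbb R^N$ into cubes of side $\eta$. Let $F$ be the set of centers of the cubes that meet $\mathcal I^N$; it has the required size. For $x\in\mathcal I^N\setminus F$, let $\pi(x)$ be the radial projection of $x$ from the center of its cube to the boundary of that cube. The map $\pi$ is locally Lipschitz and moves points by at most $\eta\sqrt N$. The segment from $x$ to $\pi(x)$ avoids $F$.

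Assume that $x_{p_j}(\Delta)\notin F$ for all $j\le N$ and all $\Delta\in\mathcal U$. Append any letter to $p_N$ to obtain $p_{N+1}$, and write $p_{j+1}=p_ja_j$. Put $\hat x=(x,1)$ and

$$r_j(x,x')=\sigma^{-1}(x')-W_{a_j}x-\beta_{a_j}.$$

A *$k$-chain* is a tuple $(\Delta;x_0,\dots,x_k)$ satisfying

$$\Delta\hat x_j=r_j(x_j,x_{j+1})\qquad(0\le j<k).$$

Let $X_k$ be the matrix with columns $\hat x_0,\dots,\hat x_k$, and let $h_k=\min_{|e|=1}|X_ke|$. This is a Lipschitz function of the points. Always $h_0\ge1$ and $h_{N+1}=0$.

All the states $x_{p_j}(\Delta)$ lie in $[2\mu,1-2\mu]^N$ for some $\mu>0$ depending only on $N$ and $B$. Our total displacements will be at most $C\kappa$. So for large $C_1$ all points remain in $[\mu,1-\mu]^N$, where the $r_j$ are uniformly Lipschitz, and $\|\Delta\|$ remains at most 2. The constants $C$ below do not depend on $C_1$.

*The induction.* For $k=N+1,N,\dots,0$ we construct a continuous family of $k$-chains, indexed by $\theta\in\mathcal U$, with three properties:

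(i) $\Delta$ is within $C\kappa$ of $\theta$, and each $x_j$ is within $C\kappa$ of $x_{p_j}(\theta)$.

(ii) None of $x_0,\dots,x_{k-1}$ is in $F$.

(iii) The chains in the family with $h_k\ge\tau_k$ form a thin set.

For $k=N+1$, take $\Delta=\theta$ and $x_j=x_{p_j}(\theta)$. Property (iii) is vacuous.

Suppose the family of $(k+1)$-chains is given. Choose a Lipschitz function $t=t(h_k,h_{k+1})\in[0,1]$ such that

$$t=1\ \text{ if } h_k\ge\tau_k/2\text{ and }h_{k+1}\le\tau_{k+1},\qquad t=0\ \text{ if } h_k\le\tau_k/4\text{ or }h_{k+1}\ge2\tau_{k+1}.$$

Where $t=0$, put $y_j=x_j$ and $\Delta'=\Delta$. Where $t>0$, put

$$y_j=(1-t)x_j+t\pi(x_j)\quad(j\le k),\qquad y_{k+1}=(1-t)x_{k+1}+tPx_{k+1},$$

where $P$ is orthogonal projection onto the affine span of $y_0,\dots,y_k$.

Let $Y$ have columns $\hat y_0,\dots,\hat y_k$. Then $\|Y-X_k\|\le C\eta\le C\tau_{k+1}$. Where $t>0$, the matrix $Y$ therefore has full column rank, and $Y^+=(Y^TY)^{-1}Y^T$ has norm at most $8/\tau_k$. Let $G$ have columns $r_j(y_j,y_{j+1})$ for $0\le j\le k$, and put

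$$\Delta'=\Delta+(G-\Delta Y)Y^+.$$

Then $\Delta'Y=G$, so $(\Delta';y_0,\dots,y_{k+1})$ is a $(k+1)$-chain. Deleting its last point gives the new $k$-chain.

*Property (i).* Suppose $t>0$. There is a unit vector $(e,e')\in\mathbb R^{k+1}\times\mathbb R$ with

$$|X_ke+e'\hat x_{k+1}|<2\tau_{k+1}.$$

Since $|X_ke|\ge\tau_k|e|/4$ and $\tau_{k+1}\le\kappa\tau_k$, we have $|e'|\ge\tau_k/C$. Replace $X_k$ by $Y$ and divide by $e'$. We find that $\hat x_{k+1}$ is within $C\tau_{k+1}/\tau_k=C\kappa\tau_k$ of a linear combination of the columns of $Y$.

The last coordinate shows that the coefficients of this combination sum to $1+O(\kappa\tau_k)$. Dividing by their sum gives $|x_{k+1}-Px_{k+1}|\le C\kappa\tau_k$. Thus every point moves by at most $C\kappa\tau_k$. In particular $G$ is defined, and the old chain equations give $\|G-\Delta Y\|\le C\kappa\tau_k$. Hence $\|\Delta'-\Delta\|\le C\kappa$. There are only $N+1$ stages, so (i) follows.

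*Continuity and property (ii).* On the open set $h_k>\tau_k/5$ the formulas above are defined and locally Lipschitz, and they change nothing where $t=0$. On the open set $h_k<\tau_k/4$ nothing changes. So the new chain is a locally Lipschitz function of the old one. Property (ii) holds because the radial segments avoid $F$.

*Property (iii).* If the new chain has $h_k\ge\tau_k$, then the old one had $h_k\ge\tau_k/2$. If the old one also had $h_{k+1}\ge\tau_{k+1}$, then the new chain lies in a locally Lipschitz image of a thin set.

Otherwise $t=1$. Then $y_0,\dots,y_k$ are affinely independent and lie on walls of the grid, so they have $(k+1)(N-1)$ degrees of freedom. The point $y_{k+1}$ lies in their affine span and has $k$ more. Given these points, $\Delta'Y=G$ imposes $N(k+1)$ independent linear conditions on $\Delta'$. Such chains lie in countably many smooth images of manifolds of dimension

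$$(k+1)(N-1)+k+d-N(k+1)=d-1.$$

This proves (iii).

*The contradiction.* At $k=0$ every chain has $h_0\ge\tau_0$. We obtain a continuous map $\theta\mapsto\Delta(\theta)$ on $\mathcal U$ with thin image and with $\|\Delta(\theta)-\theta\|\le\delta/2$. For $\|\xi\|\le\delta/2$, the map $\theta\mapsto\theta-\Delta(\theta)+\xi$ sends $\mathcal U$ into itself, so it has a fixed point by Brouwer's theorem. The thin image therefore contains a $d$-dimensional ball, which is impossible. ■

**Proof of Lemma 3.2 (The Staircase Lemma):** The argument adapts the separation of opposite faces of a cube, familiar from dimension theory (Hurewicz and Wallman (1941) [7]). We use the Poincaré–Miranda theorem (see Kulpa (1997) [8]): if continuous functions $f_1,\dots,f_N$ on $[-\rho,\rho]^N$ satisfy $f_i\le0$ where $s_i=-\rho$ and $f_i\ge0$ where $s_i=\rho$, then they have a common zero.

Label each point $(s,z)$ of the rectangle $[-\rho,\rho]\times[-Z,Z]$ by the three integers

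$$\big\lfloor(s+\sigma(z+g))/\eta\big\rfloor,\qquad g=-\delta,0,\delta.$$

We claim that no label occurs on both of the sides $s=\pm\rho$. If $(-\rho,z)$ and $(\rho,z')$ had the same label, then

$$D(g)=\sigma(z+g)-\sigma(z'+g)=\frac{\sinh((z-z')/2)}{2\cosh((z+g)/2)\cosh((z'+g)/2)}$$

would be within $\eta$ of $2\rho$ at all three values of $g$. Since $\eta\le\rho$, the function $D$ would be positive, with $|\log(D(g)/2\rho)|\le\eta/\rho$ at those values. Writing $\nu=\sigma'(Z+1)$, we would get

$$\log D(\delta)+\log D(-\delta)-2\log D(0)\ge-4\eta/\rho=-\nu\delta^2.$$

But $(\log D)''=-\sigma'(z+g)-\sigma'(z'+g)\le-2\nu$ on $[-\delta,\delta]$, so the left side is at most $-2\nu\delta^2$. This proves the claim.

Let $m(s,z)$ be the least distance from any of the three numbers $s+\sigma(z+g)$ to $\eta\mathbb Z$. Put $H=-m$ at points whose label occurs on the side $s=-\rho$, and $H=m$ elsewhere. Labels are locally constant where $m>0$, so $H$ is continuous. By the claim, $H\le0$ on $s=-\rho$ and $H\ge0$ on $s=\rho$.

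The functions $f_i(s)=H(s_i,z_i(s))$ therefore have a common zero. At this zero, each coordinate $i$ has some $g_i$ with $s_i+\sigma(z_i(s)+g_i)\in\eta\mathbb Z$. ■

The last proof uses the following theorem of Sogge (1991) [16], stated here for curves that are graphs. The two determinants express its rotational and cinematic curvature hypotheses.

**Theorem 7.1 (Sogge)** *Let $J,J'$ be compact intervals and $Q$ a compact rectangle. Let $\Phi(g;s,w,z)$ be smooth near $J\times Q\times J'$, and suppose that*

$$\Phi_z,\qquad\det\frac{\partial(\Phi,\Phi_g)}{\partial(s,w)},\qquad\det\frac{\partial(\Phi,\Phi_g,\Phi_{gg})}{\partial(s,w,z)}$$

*do not vanish there. Define*

$$Mf(s,w)=\sup_{z\in J'}\int_J|f(g,\Phi(g;s,w,z))|\,dg.$$

*Then for each $q>2$ there is a constant $C_q$ such that $\|Mf\|_{L^q(Q)}\le C_q\|f\|_{L^q(\mathbb R^2)}$ for all continuous $f$ with compact support.*

**Proof of Lemma 3.3 (The Maximal Lemma):** Take $\Phi=s+w\sigma(z+g)$, with $J=[-B,B]$, $J'=[-Z,Z]$ and $Q=[0,1]\times[1,2]$. The three quantities in Theorem 7.1 are

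$$w\sigma',\qquad\sigma',\qquad w\big(\sigma'\sigma'''-(\sigma'')^2\big)=-2w(\sigma')^3,$$

and none vanishes. For $s\in[j,j+1]$ the curves stay in the strip $\mathbb R\times[j,j+3]$. Translating and summing over $j\in\mathbb Z$ extends the estimate to $(s,w)\in\mathbb R\times[1,2]$. Monotone convergence extends it to nonnegative lower semicontinuous $f$.

For such a function $f$ on $\mathbb R^N\times\mathbb R^N$, define

$$\mathcal Mf(s,w)=\sup_{z\in[-Z,Z]^N}\int_{[-B,B]^N}f\big(\gamma,\ s+\mathrm{diag}(w)\,\sigma(z+\gamma)\big)\,d\gamma.$$

Moving suprema inside integrals gives $\mathcal Mf\le M_1\cdots M_Nf$, where $M_i$ is the planar operator acting on the $i$-th pair of coordinates. Each $M_i$ preserves lower semicontinuity, by Fatou's lemma. Fubini's theorem and $N$ uses of the planar estimate give

$$\|\mathcal Mf\|_{L^q(\mathbb R^N\times[1,2]^N)}\le C\|f\|_{L^q(\mathbb R^{2N})}.$$

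In the integral of the lemma, substitute $W=V\,\mathrm{diag}(w)$ for a fixed $w\in[1,2]^N$. The Jacobian is at most $2^{N^2}$, and the entries of $V$ remain in $[-B,B]$. Now average over $w$. With $f_V(\gamma,y)=\mathbf 1_Y(\gamma,Vy)$, the integral is at most

$$2^{N^2}\int_{[-B,B]^{N^2}}\left(\int_{[1,2]^N}\int_{[-B,B]^N}\mathcal Mf_V(V^{-1}\beta,w)\,d\beta\,dw\right)dV,$$

where we omit the null set of singular $V$. By Hölder's inequality and the substitution $\beta=Vs$, the expression in parentheses is at most

$$C\big(|\det V|\,\|f_V\|_q^q\big)^{1/q}=C\,\mathrm{vol}(Y)^{1/q}.$$

This bound does not depend on $V$, so integrating over $V$ completes the proof. ■
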